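# Convergence of the One-Dimensional Kohonen Algorithm: Beyond Ordered Initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohonen's self-organising map is meant to sort an arbitrary initial configuration and then settle on a stationary map. Whether one run achieves both almost surely is an old open question, even for a chain of units on a line. Ordering is known for constant gains, whereas almost sure convergence needs vanishing gains and has only been proved from an ordered start. This paper settles the question for wide neighbourhood kernels, apart from a band of borderline cases. A single number, which measures the superadditivity of the kernel's decay, decides the outcome. Above an explicit threshold, the chain orders almost surely for every non-degenerate input law, every initial state and all non-summable gains that decrease to zero. Below minus that threshold, it can stay folded forever. For a Gaussian kernel three times as wide as the chain is long, we further show that $n$ units are ordered after $\Theta(\log n)$ inputs. Together with the classical theory for ordered states, these results give global almost sure convergence for log-concave inputs. The proofs follow the two extreme units and show that they are driven to opposite ends of the chain. Finally, we show that three units on a line can oscillate forever, even with a smooth input density and a strictly concave kernel.

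**Keywords:** self-organising map, competitive learning, stochastic approximation, ordering time, convergence analysis

## 1 Introduction

The self-organising map (Kohonen, 1982) represents a probability distribution by weights attached to the units of a lattice. Each input attracts the nearest weight and, less strongly, the weights of the surrounding units. This rule is expected to turn a random configuration into one that respects the geometry of the lattice. It is hard to analyse because it does not descend an energy function (Erwin et al., 1992b), and because its mean field jumps when two weights cross.

The best understood case is a chain with scalar inputs. With a constant gain, the weights become monotone almost surely (Cottrell and Fort, 1987; Bouton and Pagès, 1993; Flanagan, 1996), but they never stop fluctuating. With Robbins–Monro gains and log-concave inputs they converge almost surely, provided that they are monotone to begin with (Benaïm et al., 1998). For such gains, ordering is only known to have positive probability (Bouton and Pagès, 1993; Sadeghi, 1998). Cottrell et al. (1998, Section 3) therefore list almost sure ordering under vanishing gains as open, and ask for conditions that deliver ordering and convergence together. The closest result is due to Erwin et al. (1992a): for uniform inputs, a convexity condition on the kernel excludes metastable states. This concerns stationary states only, and does not rule out cycles or convergence to configurations where weights coincide.

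This paper shows that a wide kernel orders the chain however quickly the gain decreases, as long as the gains are not summable.

- Theorem 11 proves almost sure ordering when the *margin* of a wide kernel exceeds an explicit threshold. Proposition 16 gives the converse.
- Theorem 12 treats Gaussian kernels whose width is proportional to the number $n$ of units, and shows that ordering takes $\Theta(\log n)$ inputs.
- Corollary 15 deduces almost sure convergence to an ordered map from every initial state. To our knowledge, this was not known for any kernel.
- Proposition 17 shows that, for other kernels, the weights may fail to converge even with scalar inputs.

The proof of Theorem 11 tracks the indices of the smallest and the largest weight. The mean field only moves these indices apart. To transfer this to the random process, we use the seed, growth and lock-in scheme that Oliviers and Vinnicombe (2026) developed for Monte Carlo policy iteration, which extends the lock-in estimates of Borkar (2002). Theorem 12 needs a different argument to be uniform in $n$. It rests on the fact that an unordered chain with small curvature expands at an exponential rate, which cannot continue in a bounded interval.

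Section 2 defines the algorithm and recalls its basic properties. Section 3 proves ordering and convergence. Section 4 examines what happens when the assumptions fail. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

## 2 Preliminaries

### 2.1 Kohonen's algorithm

Consider units $1,\dots,n$ with $n\ge3$, and let $N:=n-1$. The state at time $t$ is a weight vector $w_t\in[0,1]^n$. Given an input $x_t$, the *winner* $j_t$ is the smallest index that minimises $|x_t-w_t(i)|$. The weights are then updated as

$$w_{t+1}(i)=w_t(i)+\varepsilon_t\,\Lambda(i-j_t)\,\big(x_t-w_t(i)\big),\tag{1}$$

where $\Lambda$ is the *kernel* and $\varepsilon_t$ is the *gain*.

**Assumption 1 (Standing assumptions).**

1. The inputs are independent with a common law on $[0,1]$ that is not a point mass.
2. The kernel is even, nonnegative and nonincreasing on $\{0,\dots,N\}$, with $\Lambda(0)=1$.
3. The gains are deterministic, lie in $(0,1)$ and satisfy $\sum_t\varepsilon_t=\infty$.

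The input law may have atoms, so finite data sets are covered. Let $\mathcal F_t$ be generated by $x_0,\dots,x_{t-1}$, and define

$$m:=\mathbb E[x_t],\qquad \xi_t:=x_t-m,\qquad a:=\mathbb E|\xi_t|>0,\qquad A(s,u):=\sum_{t=s}^{u-1}\varepsilon_t .$$

Note that $\mathbb E[\xi_t^+]=\mathbb E[\xi_t^-]=a/2$. We describe the decay of the kernel by

$$g:=1-\Lambda,\qquad \delta:=g(N).$$

### 2.2 Basic properties

A state is *ordered* if it is strictly increasing or strictly decreasing in $i$. Let $\tau$ be the first time at which $w_t$ is ordered. The following fact is classical, and the appendix recalls its proof.

**Lemma 2.** *If $w_t$ is ordered, then so is $w_{t+1}$, with the same orientation.*

We use the next theorem in the form stated by Cottrell et al. (1998, Theorem 2).

**Theorem 3 (Benaïm et al., 1998).** *Suppose that $\sum_t\varepsilon_t^2<\infty$ and that $\Lambda(k+1)<\Lambda(k)$ for some $0\le k<N/2$. Suppose that the inputs have a density $f$, positive on $(0,1)$, such that either $\log f$ is strictly concave, or $\log f$ is concave and $f(0+)+f(1-)>0$. Then the mean field of (1) has a unique strictly increasing zero $w_*\in(0,1)^n$, and $w_t\to w_*$ almost surely from every strictly increasing $w_0\in(0,1)^n$.*

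It thus remains to prove that $\tau$ is finite. We measure progress with a discrete quantity.

**Definition 4 (Extreme pair).** *Let $L_t$ and $R_t$ be the smallest indices at which $w_t$ attains its minimum and its maximum, respectively. We call $(L_t,R_t)$ the extreme pair and $D_t:=|R_t-L_t|$ the span.*

An ordered state has span $N$. Inputs that fall outside the range of the weights never reduce the span.

**Lemma 5.** *If $x_t\notin[\min w_t,\max w_t]$, then either $(L_{t+1},R_{t+1})=(L_t,R_t)$ or $D_{t+1}>D_t$.*

**Proof.** Suppose that $x_t<\min w_t$, the other case being symmetric. The winner is $L_t$, so

$$w_{t+1}(i)-x_t=\big(1-\varepsilon_t\Lambda(i-L_t)\big)\big(w_t(i)-x_t\big).$$

Both factors are positive, and the first is nondecreasing in $|i-L_t|$. Hence $L_{t+1}=L_t$. Moreover, if $|i-L_t|\le D_t$, then $w_{t+1}(i)\le w_{t+1}(R_t)$, with strict inequality when $i<R_t$. So either $R_{t+1}=R_t$ or $|R_{t+1}-L_t|>D_t$. ∎

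## 3 Results

Inputs inside the range of the weights can reduce the span, and those outside need not increase it. A wide kernel limits the first effect because it keeps all weights near $m$. The second depends on the shape of the kernel.

**Definition 6 (Wide kernel and margin).** *A kernel is wide if $g(k+1)-g(k)>8\delta^2$ for all $0\le k<N$. Its margin is*

$$\Gamma:=\min_{1\le D<N}\ \ \max_{1\le k\le\lceil (N-D)/2\rceil}\ \big[g(D+k)-g(D)-g(k)\big].$$

The inequality $g(D+k)>g(D)+g(k)$ is the convexity-type condition of Erwin et al. (1992a). The margin requires it for only one $k$ per value of $D$.

As an example, take $\Lambda(k)=\exp(-|k/\sigma|^q)$ with $q>0$, fix $n$ and let $\sigma$ grow. Then $g(k)=\sigma^{-q}|k|^q+O(\sigma^{-2q})$ and $\delta^2=O(\sigma^{-2q})$. The kernel is eventually wide, with $\Gamma>8\delta^2$ if $q>1$ and $\Gamma<-8\delta^2$ if $q<1$.

Sections 3.1 and 3.2 assume a wide kernel, which implies $0<\delta<1/16$.

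### 3.1 The mean field pushes the extreme units apart

Define the box

$$\mathcal K:=\{w:\ |w(i)-m|<\rho\ \text{ for all } i\},\qquad \rho:=\delta a .$$

For an extreme pair $(L,R)$ and units $k,i$, let

$$f_{ki}(\xi):=\xi^+\big[g(i-R)-g(k-R)\big]-\xi^-\big[g(i-L)-g(k-L)\big].$$

**Lemma 7.** *If $w_t\in\mathcal K$ has extreme pair $(L,R)$, then the gap $G_t:=w_t(k)-w_t(i)$ satisfies*

$$G_{t+1}\ge(1-\varepsilon_t)G_t+\varepsilon_t\big(f_{ki}(\xi_t)-4\delta\rho\big).$$

**Proof.** Write $g_i:=g(i-j_t)\in[0,\delta]$. By (1),

$$G_{t+1}=(1-\varepsilon_t)G_t+\varepsilon_t\Big[(g_i-g_k)\xi_t+g_k\big(w_t(k)-m\big)-g_i\big(w_t(i)-m\big)\Big].$$

The last two terms in the bracket sum to at least $-2\delta\rho$. The winner is $R$ if $\xi_t\ge\rho$ and $L$ if $\xi_t\le-\rho$, and in both cases $(g_i-g_k)\xi_t=f_{ki}(\xi_t)$. If $|\xi_t|<\rho$, then each of these two quantities is at most $\delta\rho$ in absolute value. ∎

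Averaging over the input gives

$$\mathbb E\big[f_{ki}(\xi_t)\big]-4\delta\rho=\frac a2\big(T(k)-T(i)-8\delta^2\big),\qquad T(i):=g(i-L)-g(i-R).\tag{2}$$

We say that $(L,R)$ *favours* $(k,i)$ if $T(k)-T(i)>8\delta^2$. The mean field then drives $w(k)$ above $w(i)$.

**Proposition 8.** *Let $L<R$ and $D:=R-L$. The extreme pair $(L,R)$ favours*

1. *$(R,i)$ for every $i<R$, and $(k,L)$ for every $k>L$;*
2. *$(R+k,R)$ or $(L,L-k)$ for some $k\ge1$, if $D<N$ and $\Gamma>8\delta^2$;*
3. *$(i+1,i)$ for every $i<n$, if $D=N$.*

**Proof.** We have $T(R)-T(i)=g(D)+g(R-i)-g(i-L)$. If $L\le i<R$, then $g(i-L)\le g(D)$. If $i<L$, then $g(i-L)\le g(R-i)$. In both cases $T(R)-T(i)\ge g(1)>8\delta^2$. The pairs $(k,L)$ are symmetric, which proves the first claim.

Whenever the indices exist,

$$T(R+k)-T(R)=T(L)-T(L-k)=g(D+k)-g(D)-g(k).\tag{3}$$

Since $(n-R)+(L-1)=N-D$, one of the two sides has at least $\lceil(N-D)/2\rceil$ units. This proves the second claim.

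Finally, if $(L,R)=(1,n)$, then $T(i+1)-T(i)$ is a sum of two increments of $g$, each larger than $8\delta^2$. ∎

The case $R<L$ follows by reversing the numbering. Thus, in the mean field, only a unit further out can overtake an extreme unit. With a sufficient margin some unit does so until both ends are reached, after which the whole chain becomes monotone.

### 3.2 Wide kernels with a sufficient margin order the chain

#### 3.2.1 Limitations of existing arguments

The proofs for constant gains exhibit a string of inputs that sorts the weights and wait for it to occur. With gain $\varepsilon$, moving the weights a fixed distance takes of order $1/\varepsilon$ inputs. The probability of a prescribed string is then exponentially small in $1/\varepsilon$, and is summable under Robbins–Monro gains.

The ODE method faces another obstacle. Near the constant state $(m,\dots,m)$, the mean field is close to $aT/2$, and exchanging $L$ and $R$ reverses its sign. This state is therefore a rest point of the convexified dynamics, although it repels the algorithm. We need an argument that works when competing weights are only $O(\varepsilon_t)$ apart.

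#### 3.2.2 Lower bound on the probability that the span grows

Choose $\eta>0$ such that $2\eta\le(\tfrac12-\delta)\rho$, and such that $2\eta$ is at most the quantity (2) for every extreme pair and every pair that it favours. Let $\Psi$ be the finite family consisting of the functions

$$\psi_{ki}(\xi):=f_{ki}(\xi)-4\delta\rho-\eta$$

for all these favoured pairs, together with

$$\psi_\pm(\xi):=(1-\delta)\rho-\xi^\pm+(1-\delta)\xi^\mp-\eta .$$

Each $\psi\in\Psi$ satisfies $\mathbb E[\psi(\xi_t)]\ge\eta$ and has the form $c_0+c_1\xi^++c_2\xi^-$ with $|c_1|,|c_2|\le1$.

We call a time interval $[s,u]$ *quiet* if, for both signs,

$$\Big|\sum_{t=v}^{v'-1}\varepsilon_t\big(\xi_t^\pm-\tfrac a2\big)\Big|<\frac\eta2\qquad\text{for all } s\le v\le v'\le u .$$

Kolmogorov's maximal inequality, applied at level $\eta/4$ for each sign, gives

$$\mathbb P\big([s,u]\text{ is not quiet}\mid\mathcal F_s\big)\le\frac{32}{\eta^2}\sum_{t=s}^{u-1}\varepsilon_t^2 .\tag{4}$$

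Finally, set $H:=1+1/\eta$.

**Proposition 9.** *Suppose that $\Gamma>8\delta^2$ and that the gains are nonincreasing. There exist $p>0$ and, for each extreme pair $(L,R)$, a set $\mathcal E_{LR}$ of centred input sequences with probability at least $p$, such that the following holds. Let $s<u$, and assume that*

- *$(\xi_s,\xi_{s+1},\dots)\in\mathcal E_{LR}$ and $[s,u]$ is quiet;*
- *$w_t\in\mathcal K$ and $(L_t,R_t)=(L,R)$ for all $s\le t<u$;*
- *$(L_u,R_u)\ne(L,R)$ or $A(s,u)\ge H$.*

*Then $D_u>D_s$ or $w_u$ is ordered.*

We first describe how gaps behave on a quiet interval.

**Lemma 10 (Lock-in).** *Let $[s,u]$ be quiet and $\psi\in\Psi$. Suppose that, for some $\lambda_t\in[0,1]$,*

$$G_{t+1}\ge(1-\varepsilon_t\lambda_t)G_t+\varepsilon_t\big(\eta+\psi(\xi_t)\big),\qquad s\le t<u.\tag{5}$$

*Then $G_u>0$ in each of the following cases:*

- *(a) $G_s\ge\eta$;*
- *(b) $G_s\ge-1$ and $A(s,u)\ge H$;*
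- *(c) $G_s\ge0$ and $\sum_{t=s}^{u-1}\varepsilon_t\psi(\xi_t)>0$.*

**Proof.** Let $\hat G_t:=\min\{G_t,\eta\}$ and $\Sigma_v:=\sum_{t=v}^{u-1}\varepsilon_t\psi(\xi_t)$. Since $(1-\varepsilon_t\lambda_t)G_t\ge\hat G_t-\varepsilon_t\eta$, we have $\hat G_{t+1}\ge\min\{\eta,\hat G_t+\varepsilon_t\psi(\xi_t)\}$. By induction,

$$\hat G_u\ge\min\Big\{\hat G_s+\Sigma_s,\ \min_{s<v\le u}(\eta+\Sigma_v)\Big\}.$$

Quietness gives $\Sigma_v>\eta A(v,u)-\eta$ for all $s\le v\le u$. So every term $\eta+\Sigma_v$ is positive, and $\hat G_s+\Sigma_s$ is positive in each of the three cases. ∎

By Lemma 7, every favoured gap satisfies (5) while the state remains in $\mathcal K$ with the same extreme pair. The distances $G_t=\rho\mp(w_t(i)-m)$ to the faces of $\mathcal K$ satisfy (5) at all times, with $\psi=\psi_\pm$. Indeed, with $\lambda_t=\Lambda(i-j_t)\in[1-\delta,1]$,

$$G_{t+1}=(1-\varepsilon_t\lambda_t)G_t+\varepsilon_t\lambda_t(\rho\mp\xi_t).$$

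Case (b) therefore shows that, whatever the state $w_s$,

$$[s,u]\text{ quiet and }A(s,u)\ge H\quad\Longrightarrow\quad w_u\in\mathcal K.\tag{6}$$

**Proof of Proposition 9.** If $L=R$, the state $w_s$ is constant and unit 1 wins. Take $\mathcal E_{LR}:=\{|\xi_s|\ge\rho\}$, which has positive probability because $\rho<a$. As $\Lambda$ is strictly decreasing, $w_{s+1}$ is then ordered, and so is $w_u$.

Now assume $L<R$. The argument for $R<L$ is its mirror image. Call the pairs in Proposition 8.1 *protected*. For each of them, with the corresponding $\psi\in\Psi$, consider the unweighted random walk

$$S_v:=\sum_{t=s}^{s+v-1}\psi(\xi_t),\qquad v\ge0 .$$

*Seed and growth events.* These finitely many walks have positive drift. So there is a $K>0$ such that, with probability at least $1/2$, all of them stay above $-K$ forever.

Each of their increment functions $\psi$ is negative on $\{|\xi|<\rho\}$. It thus still has a positive mean conditionally on $|\xi|\ge\rho$. By the law of large numbers under this conditional law, there is an $M$ for which the *seed event*

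$$\big\{|\xi_t|\ge\rho\ \text{ for } s\le t<s+M\big\}\cap\big\{S_M\ge K\ \text{ for every protected pair}\big\}$$

has positive probability. The *growth event* requires $S_v-S_M>-K$ for all $v\ge M$ and every protected pair. It is independent of the seed event.

Let $\mathcal E_{LR}$ be the intersection of these two events. Its probability is positive and depends neither on $s$ nor on the gains. Let $p$ be the smallest of these probabilities over all extreme pairs.

*A change of extreme pair increases the span.* If $u\le s+M$, then $x_{u-1}$ lies outside the range of $w_{u-1}\in\mathcal K$, and Lemma 5 applies.

Suppose that $u>s+M$, and fix a protected pair with gap $G_t$. On $\mathcal E_{LR}$ we have $S_v>0=S_0$ for all $v\ge M$. So the walk attains its global minimum for the last time at some $v_0<M$. Put $s':=s+v_0$. Summation by parts gives

$$\sum_{t=s'}^{u-1}\varepsilon_t\psi(\xi_t)=\varepsilon_{u-1}(S_{u-s}-S_{v_0})+\sum_{t=s'+1}^{u-1}(\varepsilon_{t-1}-\varepsilon_t)(S_{t-s}-S_{v_0})>0 .$$

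Also $G_{s'}\ge0$, because the extreme pair at time $s'$ is $(L,R)$. Lemma 10(c) on $[s',u]$ yields $G_u>0$. As this holds for every protected pair, $R_u\ge R$ and $L_u\le L$. Hence the span has increased if the pair has changed.

*The extreme pair cannot stall.* Suppose that $A(s,u)\ge H$. By Lemma 10(b), every favoured gap is positive at time $u$. If $D_s<N$, Proposition 8.2 shows that the extreme pair has changed, so $D_u>D_s$ by the previous step. If $D_s=N$, Proposition 8.3 shows that $w_u$ is ordered. ∎

#### 3.2.3 Global ordering

The span can increase at most $N$ times in a row, so a bounded number of successes orders the chain.

**Theorem 11.** *Suppose that Assumption 1 holds, that the kernel is wide with $\Gamma>8\delta^2$, and that the gains are nonincreasing and tend to zero. Then $\tau<\infty$ almost surely, from every initial state.*

**Proof.** Fix a time $s_0$. Let $s_1$ be the first time with $A(s_0,s_1)\ge H$, and let $s_2$ be the first time with $A(s_1,s_2)\ge n(H+1)$. Let $\nu$ be the first time $u$ at which $[s_0,u]$ is not quiet. This is a stopping time, and (6) gives $w_t\in\mathcal K$ for $s_1\le t<\nu$.

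Set $t_0:=s_1$. Let $t_{k+1}$ be the first $u>t_k$ at which $(L_u,R_u)\ne(L_{t_k},R_{t_k})$ or $A(t_k,u)\ge H$. Since $A(t_k,t_{k+1})<H+1$, we have $t_n\le s_2$. Define

$$E_k:=\{\min(\tau,\nu)\le t_k\}\cup\{D_{t_k}\ge k\}\in\mathcal F_{t_k}.$$

The event $E_0$ is certain. We claim that $\mathbb P(E_{k+1}\mid\mathcal F_{t_k})\ge p$ on $E_k$. This is clear if $\min(\tau,\nu)\le t_k$. Otherwise $D_{t_k}\ge k$, and with conditional probability at least $p$ the inputs from time $t_k$ onwards lie in the set $\mathcal E_{LR}$ of the current extreme pair. Then either $\nu\le t_{k+1}$, or Proposition 9 applies on $[t_k,t_{k+1}]$. Both alternatives imply $E_{k+1}$.

The span is always below $n$, so $E_n$ implies $\min(\tau,\nu)\le s_2$. By (4) and $A(s_0,s_2)\le(n+2)(H+1)$,

$$\mathbb P(\tau\le s_2\mid\mathcal F_{s_0})\ge p^n-\frac{32}{\eta^2}(n+2)(H+1)\,\varepsilon_{s_0}.$$

For all large $s_0$, the right-hand side exceeds $p^n/2$. Applying this bound on consecutive windows gives $\mathbb P(\tau=\infty)=0$. ∎

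### 3.3 Gaussian kernels of linear width order in logarithmic time

A Gaussian kernel is wide in the sense of Definition 6 only when its width is at least of order $n^2$. The proof above also gives no useful bound on $\tau$. The next result improves on both points, and allows constant or non-monotone gains.

**Theorem 12.** *Let $\Lambda(k)=\exp(-k^2/2\sigma^2)$ with $\sigma\ge3N$. Suppose that Assumption 1 holds and that $\varepsilon_t\le10^{-6}a^2$ for all $t$. There is a universal constant $C$ such that, from every initial state,*

$$\mathbb P(\tau>t)\le(3/4)^{\lfloor A(0,t)/(C\log(\sigma/a))\rfloor}.$$

*Conversely, if one of the differences $w_0(i+1)-w_0(i)$ is at least $1/3$ and another is at most $-1/3$, then $A(0,\tau)\ge\frac12\log\sigma$.*

Independent uniform initial weights meet the last condition with probability tending to one as $n$ grows. So for a fixed input law, a small constant gain and $\sigma=3N$, the expected ordering time is $\Theta(\log n)$.

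Throughout this section, let $\kappa:=\sigma^{-2}$, so that $\kappa N^2\le1/9$. We define the *spread*, the *curvature* and the *radius* of the chain by

$$W_t:=\max w_t-\min w_t,\qquad B_t:=\max_{1<i<n}|w_t(i+1)-2w_t(i)+w_t(i-1)|,\qquad r_t:=\max_i|w_t(i)-m| .$$

We also write $d_t(i):=w_t(i+1)-w_t(i)$, and $o_t$ for the distance from $x_t$ to $[\min w_t,\max w_t]$.

#### 3.3.1 Unordered chains expand

**Lemma 13.** *If $w_t$ is not ordered, then for every $b>0$,*

$$W_{t+1}+b\ge(W_t+b)\Big(1-\varepsilon_t+\varepsilon_t\,\frac{35}{72}\,\frac{\kappa\,o_t}{B_t+b}\Big).$$

**Proof.** Write $(L,R):=(L_t,R_t)$ and $D:=\max\{D_t,1\}$. We first show that

$$W_t\le B_tD^2.\tag{7}$$

This is trivial for a constant state, so assume by symmetry that $L<R$. There is an index $i_0\in\{L-1,\dots,R\}$ with $d_t(i_0)\le0$. Indeed, we may take $i_0=R$ if $R<n$ and $i_0=L-1$ if $L>1$. If $(L,R)=(1,n)$, such an index exists because $w_t$ is not ordered. Consecutive values of $d_t$ differ by at most $B_t$, so $d_t(i)\le DB_t$ for $L\le i<R$. Summing these $D$ inequalities gives (7).

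Next, we show that

$$W_{t+1}\ge(1-\varepsilon_t)W_t+\varepsilon_t\,g(D)\,o_t.\tag{8}$$

For a constant state, this follows by comparing units 1 and 2. Otherwise, if $o_t>0$, the winner is $L$ or $R$, and

$$w_{t+1}(R)-w_{t+1}(L)=\big(1-\varepsilon_t\Lambda(D)\big)W_t+\varepsilon_tg(D)o_t .$$

If $o_t=0$, the two extreme weights each move at most a fraction $\varepsilon_t$ of the way to a point between them. So (8) holds in all cases.

Finally, $y:=\kappa D^2/2\le1/18$ gives $g(D)\ge y(1-y/2)\ge\frac{35}{72}\kappa D^2$, while (7) gives $D^2\ge(W_t+b)/(B_t+b)$. Substituting both into (8) proves the lemma. ∎

The expansion outweighs the contraction when the curvature is small compared with $\kappa a$. This holds on average after a short burn-in, as proved in the appendix.

**Lemma 14.** *Under the assumptions of Theorem 12, there is a universal constant $C_1$ such that, whenever $A(0,t)\ge C_1\log(\sigma/a)$,*

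$$\mathbb E[r_t]\le\frac a{30},\qquad \mathbb E\big[B_t\mathbf 1_{\{t<\tau\}}\big]\le\frac{\kappa a}5 .$$

#### 3.3.2 Bounds on the ordering time

**Proof of Theorem 12.** Set

$$b:=\frac{\kappa a}{30},\qquad Z_t:=\frac{B_t+b}{\kappa a}\ge\frac1{30},\qquad X_t:=\frac{35}{72}\,\frac{o_t}{aZ_t}\in\Big[0,\frac{15}a\Big],\qquad V_t:=\log(W_t+b).$$

We have $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. On $\{t<\tau\}$, Lemma 13 and $\varepsilon_t\le10^{-6}a^2$ therefore give

$$V_{t+1}-V_t\ge\varepsilon_t(X_t-1.001).$$

Since $o_t\ge|\xi_t|-r_t$, we have $\mathbb E[o_t\mid\mathcal F_t]\ge(a-r_t)^+$. Moreover $(4-4Z)^+\le\min\{1/Z,4\}$ for every $Z>0$, so

$$\frac{(1-r_t/a)^+}{Z_t}\ge(1-r_t/a)(4-4Z_t)^+\ge4-4Z_t-\frac{4r_t}a .$$

Combining these bounds, we obtain on $\{t<\tau\}$ that

$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\ge\varepsilon_t\big(0.94-2(Z_t+r_t/a)\big).\tag{9}$$

Let $s$ be the first time with $A(0,s)\ge C_1\log(\sigma/a)$. Let $u$ be the first time with $A(s,u)\ge10\log(1+1/b)$. For $t\ge s$, Lemma 14 gives $\mathbb E[(Z_t+r_t/a)\mathbf 1_{\{t<\tau\}}]\le8/30$.

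Multiply (9) by $\mathbf 1_{\{t<\tau\}}$, take expectations and sum over $s\le t<u$. The left-hand side telescopes, and $V_t$ stays in $[\log b,\log(1+b)]$. Hence

$$\log(1+1/b)\ge A(s,u)\big(0.94\,\mathbb P(\tau>u)-0.54\big).$$

It follows that $\mathbb P(\tau>u)\le0.64/0.94<3/4$. Also $A(0,u)\le C\log(\sigma/a)$ for a universal $C$, because $1/b=30\sigma^2/a$. This estimate holds for every initial state and every admissible gain sequence. Repeating it on consecutive windows proves the upper bound.

For the lower bound, write $\Lambda_i:=\Lambda(i-j_t)$. By (1),

$$d_{t+1}(i)=(1-\varepsilon_t\Lambda_{i+1})\,d_t(i)+\varepsilon_t(\Lambda_{i+1}-\Lambda_i)\big(x_t-w_t(i)\big),$$

where $|\Lambda_{i+1}-\Lambda_i|\le\kappa N\le1/(3\sigma)$. So while $d_t(i)\ge0$, each step multiplies $d_t(i)+1/(3\sigma)$ by at least $1-\varepsilon_t\ge e^{-2\varepsilon_t}$. A difference that starts at $1/3$ or more thus stays positive as long as $A(0,t)<\frac12\log\sigma$. Likewise, one that starts at $-1/3$ or less stays negative. ∎

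### 3.4 Global convergence

**Corollary 15.** *Suppose that the kernel is either wide with $\Gamma>8\delta^2$, or Gaussian with $\sigma\ge3N$. Let the gains be nonincreasing with $\sum_t\varepsilon_t=\infty$ and $\sum_t\varepsilon_t^2<\infty$, and let the input density be as in Theorem 3. Then, from every initial state, $w_t$ converges almost surely to $w_*$ or to its reversal $(w_*(n),\dots,w_*(1))$.*

**Proof.** In the first case, $\tau<\infty$ almost surely by Theorem 11. In the second, the same follows from Theorem 12, applied from a time after which $\varepsilon_t\le10^{-6}a^2$. The kernel is positive, so all weights lie in $(0,1)$ almost surely after one step. Since $\Lambda(1)<\Lambda(0)$, Theorem 3 applies conditionally on the history up to time $\max\{\tau,1\}$, after reversing the numbering if necessary. ∎

## 4 Discussion

We first show that the margin condition in Theorem 11 is nearly necessary. We then show that convergence itself can fail, and close with the consequences for shrinking kernels.

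### 4.1 A negative margin traps the chain

**Proposition 16.** *Suppose that the kernel is wide and $\Gamma<-8\delta^2$. For every input law in Assumption 1, there is a nonempty open set of initial states from which*

$$\mathbb P(\tau=\infty)\ge1-\frac{32}{\eta^2}\sum_{t\ge0}\varepsilon_t^2,$$

*where $\eta$ is the constant of Section 3.2.2.*

**Proof.** Let $D$ attain the minimum in Definition 6. Set $L:=1+\lfloor(N-D)/2\rfloor$ and $R:=L+D$. By Proposition 8.1 and (3), this extreme pair favours $(R,i)$ for all $i\ne R$ and $(k,L)$ for all $k\ne L$.

Consider the initial states in $(0,1)^n$ for which all these gaps exceed $\eta$ and all weights are at distance less than $\rho-\eta$ from $m$. This open set contains the state with $w(R)=m+2\eta$, $w(L)=m-2\eta$ and all other weights equal to $m$.

Suppose that $[0,u]$ is quiet for every $u$. Induction on $u$, using Lemma 10(a), shows that $w_u$ stays in $\mathcal K$ with extreme pair $(L,R)$. Since $D<N$, it is never ordered. The bound follows from (4). ∎

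Thus, for the kernels $\exp(-|k/\sigma|^q)$, a large width guarantees ordering when $q>1$, whereas folded traps exist at every sufficiently large width when $q<1$.

### 4.2 Three units can oscillate forever

One might expect a chain that fails to order to settle at least on a folded equilibrium. The next result, proved in the appendix, shows otherwise.

**Proposition 17.** *Let $n=3$, $\Lambda(1)=\alpha$ and $\Lambda(2)=\beta$, where $0<\beta\le\alpha^2$ and $2\alpha^2<1+\beta^2$. There exist a smooth positive density on $[0,1]$ and a nonempty open set of initial states with the following property. For every $\gamma\in(1/2,1]$ and every sufficiently large $t_0$, under the gains $\varepsilon_t=(t+t_0)^{-\gamma}$, with probability at least $1/2$ the sequence $(w_t)$ is never ordered and does not converge.*

The hypotheses cover Gaussian kernels with $\sigma\le1.2$ and exponential kernels ($q=1$) of any width. They also cover the strictly concave kernel $(\alpha,\beta)=(0.7,0.3)$. The condition that excludes metastable states for uniform inputs therefore does not guarantee convergence for general inputs.

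The proposition also applies to $(\alpha,\beta)=(1-y,\,1-2y-y^2)$ for small $y>0$. This kernel is wide and has margin $y^2\sim\delta^2/4$. So the threshold $8\delta^2$ in Theorem 11 has the correct order, and cannot be replaced by zero.

### 4.3 Shrinking the kernel

The kernels in Section 3 are nearly flat, so their limiting weights occupy only a small part of the input range. In practice the kernel is narrowed during training, and Lemma 2 shows that this cannot destroy the order.

For instance, run the Gaussian kernel of Theorem 12 until the accumulated gain reaches $kC\log(\sigma/a)$. Then continue with any sequence of kernels that satisfy Assumption 1.2. With probability at least $1-(3/4)^k$, the chain is ordered for the rest of the run. If the final kernel, the gains and the density meet the conditions of Theorem 3, then almost surely on this event the weights converge to an ordered equilibrium of that final kernel.

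## 5 Conclusion

We showed that Kohonen's algorithm does not need persistent noise to organise a chain. For wide kernels, the margin determines whether the extreme units must travel to the two ends, except in the band $|\Gamma|\le8\delta^2$. For Gaussian kernels of linear width, ordering takes a logarithmic number of inputs. These results connect the ordering theory to the convergence theory, and yield almost sure convergence from arbitrary initial weights.

Three questions are left open by our arguments: (1) the smallest Gaussian width that guarantees ordering for every input law; (2) a criterion for kernels that are not wide, such as the two-neighbour step function; and (3) an analogue of the expansion in Lemma 13 for vector-valued inputs.

## Appendix

**Proof of Lemma 2.** Suppose that $w_t$ is increasing, and recall that $w_{t+1}(i)-x_t=(1-\varepsilon_t\Lambda(i-j_t))(w_t(i)-x_t)$. If $i\ge j_t$, then $w_t(i+1)-x_t$ is positive and exceeds $w_t(i)-x_t$. Its multiplier is at least that of unit $i$, which is positive. Hence $w_{t+1}(i+1)>w_{t+1}(i)$. The case $i<j_t$ and the decreasing case are symmetric. ∎

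**Proof of Lemma 14.** Put $\omega:=1/18$, so that $\kappa N^2\le2\omega$ and $\Lambda_i:=\Lambda(i-j_t)\in[1-\omega,1]$. We repeatedly use the following fact. If nonnegative numbers satisfy $v_{t+1}\le(1-c\varepsilon_t)v_t+c\varepsilon_t\bar v$ for $t\ge s$, with $0<c\le1$, then $v_t\le\bar v+v_se^{-cA(s,t)}$.

*Radius.* Let $\lambda:=1-\omega/2$, $z_0:=0$ and $z_{t+1}:=z_t+\varepsilon_t\lambda(\xi_t-z_t)$. Then $\mathbb E[z_{t+1}^2]\le(1-\lambda\varepsilon_t)\mathbb E[z_t^2]+\lambda\varepsilon_t^2$, so $\mathbb E|z_t|\le10^{-3}a$. The errors $e_t(i):=w_t(i)-m-z_t$ satisfy

$$e_{t+1}(i)=(1-\varepsilon_t\Lambda_i)\,e_t(i)+\varepsilon_t(\Lambda_i-\lambda)(\xi_t-z_t).$$

In the maximum norm, this gives

$$\|e_{t+1}\|\le\big(1-\tfrac{17}{18}\varepsilon_t\big)\|e_t\|+\tfrac1{36}\varepsilon_t\big(|\xi_t|+|z_t|\big).$$

Since $r_t\le\|e_t\|+|z_t|$ and $\|e_0\|\le1$,

$$\mathbb E[r_t]\le\frac{1.001\,a}{34}+\frac a{1000}+e^{-17A(0,t)/18}.$$

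This is at most $a/30$ for all $t\ge s$, where $s$ is the first time with $A(0,s)\ge\frac{18}{17}\log(400/a)$.

*Curvature.* The Gaussian kernel satisfies

$$\Lambda(k+1)-2\Lambda(k)+\Lambda(k-1)=-\kappa_k\Lambda(k),\qquad \kappa_k:=2-2e^{-\kappa/2}\cosh(\kappa k).$$

Clearly $\kappa_k\le\kappa$. For $|k|\le N-1$, put $v:=\kappa(1-\kappa k^2)\in(0,\kappa]$. The bound $\cosh y\le e^{y^2/2}$ gives

$$\kappa_k\ge2(1-e^{-v/2})\ge v-\frac{v^2}4\ge\kappa\big(1-\kappa(k^2+\tfrac14)\big)\ge(1-2\omega)\kappa .$$

Thus $|\kappa_k-\bar\kappa|\le\omega\kappa$, where $\bar\kappa:=(1-\omega)\kappa$.

For $1<i<n$, let $c_t(i):=d_t(i)-d_t(i-1)$. Taking second differences in (1) yields

$$c_{t+1}(i)=(1-\varepsilon_t\Lambda_i)c_t(i)-\varepsilon_t\kappa_{i-j_t}\Lambda_i\big(x_t-w_t(i)\big)-\varepsilon_tQ_t(i),$$

where

$$Q_t(i):=(\Lambda_{i+1}-\Lambda_i)\,d_t(i)+(\Lambda_i-\Lambda_{i-1})\,d_t(i-1).$$

The middle term is almost a fixed multiple of the increment of $w_t(i)$. We cancel it by passing to $y_t(i):=c_t(i)+\bar\kappa(w_t(i)-m)$, which satisfies

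$$y_{t+1}(i)=(1-\varepsilon_t\Lambda_i)y_t(i)+\varepsilon_t\Lambda_i\Big[\bar\kappa\big(w_t(i)-m\big)+(\bar\kappa-\kappa_{i-j_t})\big(x_t-w_t(i)\big)\Big]-\varepsilon_tQ_t(i).$$

The bracket is at most $\kappa(r_t+\omega|\xi_t|)$ in absolute value.

Let $Y_t:=\max_i|y_t(i)|$, so that $Y_t\le3$ and $B_t\le Y_t+\kappa r_t$. If $t<\tau$, then $d_t$ has a nonpositive entry and a nonnegative entry, so $|d_t(i)|\le NB_t$ for all $i$. Hence $|Q_t(i)|\le2\kappa N^2B_t\le4\omega(Y_t+\kappa r_t)$. On $\{t<\tau\}$ we conclude that

$$Y_{t+1}\le\big(1-\tfrac{13}{18}\varepsilon_t\big)Y_t+\varepsilon_t\kappa\big(\tfrac{11}9r_t+\tfrac1{18}|\xi_t|\big).$$

For $t\ge s$, the last parenthesis has mean at most $\frac{13}{18}\cdot\frac{2a}{15}$. Since $\{t+1<\tau\}\subseteq\{t<\tau\}$, it follows that

$$\mathbb E\big[Y_t\mathbf 1_{\{t<\tau\}}\big]\le\frac{2\kappa a}{15}+3e^{-13A(s,t)/18}.$$

Once $A(s,t)\ge\frac{18}{13}\log(90\sigma^2/a)$, the last term is at most $\kappa a/30$. Adding $\kappa\,\mathbb E[r_t]\le\kappa a/30$ gives the claim. ∎

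**Proof of Proposition 17.** Write (1) as $w_{t+1}=w_t+\varepsilon_t\Phi(w_t,x_t)$. For a density $f$, let $h_f(w):=\int\Phi(w,x)f(x)\,dx$ be the mean field. The *cell* of a unit is the set of inputs that it wins. We construct an unordered trapping region whose only equilibrium is unstable.

*Step 1: a folded equilibrium.* The hypotheses imply $\beta<\alpha<1$ and allow us to choose $\zeta$ with

$$\frac{\alpha(1+\beta)}{1+\beta^2}<\zeta<\min\Big\{\frac{1-\alpha^2}{\alpha(1-\beta)},\ \frac\alpha\beta\Big\}.$$

For small $s>0$, place masses proportional to $s,1,s$ at the points $-\zeta/s,\,0,\,1/s$. Assign them to units $1,3,2$, respectively. With these winners, the mean update vanishes at

$$\bar w(i):=\frac{\Lambda(i-2)-\zeta\Lambda(i-1)}{\Lambda(i-3)+s\Lambda(i-1)+s\Lambda(i-2)}.$$

As $s\to0$, this vector tends to $\big((\alpha-\zeta)/\beta,\ 1/\alpha-\zeta,\ \alpha-\beta\zeta\big)$.

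Let $\ell_1:=\frac12(1,0,1)^\top$, $\ell_2:=\frac12(0,1,1)^\top$ and $b_k:=\ell_k^\top\bar w$. For small $s$, the choice of $\zeta$ gives

$$\bar w(1)<b_1<0<\bar w(3)<b_2<\bar w(2).$$

So $b_1$ and $b_2$ are the cell boundaries, each point lies inside the cell to which it was assigned, and $\bar w$ is an unordered equilibrium.

Let $\mathsf M$ be the diagonal matrix whose $i$th entry is the mean of $\Lambda(i-j_t)$ at $\bar w$. It tends to $\operatorname{diag}(\beta,\alpha,1)$ as $s\to0$. Define

$$u_1(i):=\big(\Lambda(i-1)-\Lambda(i-3)\big)\big(b_1-\bar w(i)\big),\qquad u_2(i):=\big(\Lambda(i-3)-\Lambda(i-2)\big)\big(b_2-\bar w(i)\big),$$

and $\chi_{kl}:=\ell_k^\top\mathsf M^{-1}u_l$. The signs of $u_1$ are $(+,0,+)$ and those of $u_2$ are $(-,+,+)$. Hence $\chi_{11}$, $\chi_{21}$ and $\chi_{22}$ are positive. In the limit $s\to0$,

$$2\chi_{12}=-\frac{\alpha-\beta}\beta\big(b_2-\bar w(1)\big)+(1-\alpha)\big(b_2-\bar w(3)\big)<0,$$

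because $\beta\le\alpha^2$ implies $(\alpha-\beta)/\beta>1-\alpha$.

Fix $s$ small enough for all these inequalities to hold. The algorithm commutes with increasing affine maps, so we may assume that the three points and the three weights lie in $(0,1)$.

*Step 2: negative feedback.* Call a smooth positive density *matching* if it gives each cell of $\bar w$ the same mass and first moment as the three points do. For such a density, $h_f$ is smooth near $\bar w$, vanishes there, and has Jacobian

$$-\mathsf M+f(b_1)\,u_1\ell_1^\top+f(b_2)\,u_2\ell_2^\top .\tag{10}$$

Any positive values of $f(b_1)$ and $f(b_2)$ can be attained. Start from a smooth positive function with these values and a tiny integral, and add to each cell an interior bump that carries the missing mass and moment.

For $0<K<1/\chi_{22}$, consider $J:=-\mathsf M+Ku_2\ell_2^\top$. Its first column is $(-\mathsf M_{11},0,0)^\top$. Its lower $2\times2$ block has negative diagonal entries and determinant $\mathsf M_{22}\mathsf M_{33}(1-K\chi_{22})>0$. So all eigenvalues of $J$ have negative real part. By the Sherman–Morrison formula,

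$$-\ell_1^\top J^{-1}u_1=\chi_{11}+\frac{K\chi_{12}\chi_{21}}{1-K\chi_{22}},$$

which is negative for $K$ close to $1/\chi_{22}$.

Fix such a $K$, and a matching density $f_0$ with $f_0(b_2)=K$ and $f_0(b_1)$ small. By continuity, the Jacobian $J_0$ of $h_{f_0}$ at $\bar w$ is stable and satisfies $-\ell_1^\top J_0^{-1}u_1<0$.

*Step 3: a unique unstable equilibrium.* Let $\varphi\ge0$ be a smooth narrow bump around $b_1$ with small integral $\iota$. Let $f$ be the sum of $f_0$, $\varphi$ and a smooth correction of size $O(\iota)$ that restores the masses and moments of the cells. We support this correction at a fixed distance from $b_1$ and $b_2$. For small $\iota$, the density $f$ is matching.

On a small ball of radius $r$ around $\bar w$,

$$h_f(w)=h_{f_0}(w)+\theta(w)\big(u_1+O(r)\big),\qquad \theta(w):=\int_{b_1}^{\ell_1^\top w}\varphi(x)\,dx,$$

where the implied constant does not depend on $\varphi$. Writing $y:=w-\bar w$, we have $|\theta|\le\iota$ and $\theta\,\ell_1^\top y\ge0$.

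At a zero of $h_f$ in this ball, $(J_0+O(r))y=-\theta(u_1+O(r))$. Hence

$$\theta\,\ell_1^\top y=\theta^2\big(-\ell_1^\top J_0^{-1}u_1+O(r)\big).$$

For small $r$, this forces $\theta=0$ and then $y=0$. Fix such an $r$, small enough that the ball also contains no ordered state. Then $\bar w$ is the only zero of $h_f$ in the ball.

Let $V(w)=y^\top Py$ be a quadratic Lyapunov function for $J_0$. Choose $v>0$ so that $\{V\le4v\}$ lies in the ball and $\nabla V\cdot h_{f_0}<0$ on the shell $\{v\le V\le4v\}$. For small $\iota$, we also have $\nabla V\cdot h_f<0$ on this shell.

Fix such an $\iota$, and make the bump so tall that the trace of (10) is positive. This is possible because $\ell_1^\top u_1>0$. The Jacobian of $h_f$ at $\bar w$ then has an eigenvalue with positive real part.

*Step 4: trapping without convergence.* Start in $\{V<v\}$. In the shell, the increment of $V(w_t)$ is at most a martingale difference of size $O(\varepsilon_t)$ plus $O(\varepsilon_t^2)$. For large $t_0$, a single step changes $V$ by at most $v$, and the second-order terms sum to at most $v$. By Doob's inequality, the martingale also oscillates by at most $v$ with probability at least $1/2$. On this event the process cannot cross the shell, so it stays in $\{V\le4v\}$ and is never ordered.

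The noise series $\sum_t\varepsilon_t(\Phi(w_t,x_t)-h_f(w_t))$ converges almost surely, and $\sum_t\varepsilon_t=\infty$. So any limit of $w_t$ in $\{V\le4v\}$ is a zero of $h_f$, and must equal $\bar w$.

We exclude this limit with Theorem 1 of Pemantle (1990). It states that a stochastic approximation with gains of order $t^{-\gamma}$, $\gamma\in(1/2,1]$, and bounded martingale noise converges to a linearly unstable zero with probability zero, provided that two conditions hold near that zero. The mean field must be $C^2$. In every unit direction $e$, the positive part of the noise must have conditional mean bounded below by a positive constant.

Only the last condition remains to be checked. On the cell of unit $j$, the map $x\mapsto e^\top\Phi(\bar w,x)$ is affine with slope $\sum_ie_i\Lambda(i-j)$. The matrix $(\Lambda(i-j))_{ij}$ has determinant $(1-\beta)(1+\beta-2\alpha^2)>0$, so the three slopes cannot all vanish. Thus $e^\top\Phi(\bar w,x_t)$ is centred and not almost surely zero, and its positive part has a positive mean. Continuity in $(w,e)$ and compactness of the unit sphere make this bound uniform near $\bar w$. ∎
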